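# The Deterministic Backup Complexity of Ergodic Lipschitz Average-Reward Markov Decision Processes in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Relative Q-learning on a continuous state space freezes a target function, estimates its expected one-step backup, and then replaces the target. We determine how many targets are needed by deterministic methods that access the model only through such backups. The state space is $[0,1]^d$ with $d\ge2$, and there are finitely many actions, at least two. Rewards are bounded and Lipschitz, and the transition kernel is Lipschitz in total variation with Dobrushin coefficient below one. To find the optimal Q-function within $\epsilon$ in span, $(d+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ backups are necessary and sufficient. The lower bound allows exact backups of arbitrary bounded targets, and the upper bound tolerates errors of size $\epsilon/\ln^2(1/\epsilon)$. Randomized methods need the same order of backups, although we do not determine their leading constant.**

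***Index Terms*— Markov processes; Dynamic programming; Oracle complexity**

## I. Introduction

Many learning algorithms for Markov decision processes (MDPs) work in epochs. During an epoch a function $V$ is held fixed, and transitions are used to estimate its *backup* $R(s,a)+\mathsf E[V(s')\mid s,a]$. A function approximator is then fitted, and a new $V$ is chosen. Epochs are sequential and fitting is expensive, so their number is a natural cost.

Yang, Hu, and Hu [1] give an algorithm of this kind for average-reward MDPs with continuous states. Its epochs end at prescribed "interpolation times." Their assumptions include Lipschitz rewards, a kernel that is Lipschitz in total variation, and a Dobrushin coefficient $\beta<1$. They obtain almost sure convergence in span from the contraction of a backup by the factor $\beta$. Even with perfect averaging and interpolation, their update can need order $\ln(1/\epsilon)$ interpolation times to reach accuracy $\epsilon$ (Section IV).

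We ask how far this can be improved by choosing the targets differently, under the same assumptions on the MDP. For deterministic methods on $[0,1]^d$, with $d\ge2$ and at least two actions, the optimal number of backups is

$$(d+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

Equivalently, the best worst-case error after $k$ backups is $k^{-(1+o(1))k/d}$. The leading constant does not depend on $\beta$, the Lipschitz constants, or the number of actions. The result counts backups of scalar targets. It does not bound arithmetic cost, and the lower bound does not cover methods that fit a model directly to transition samples.

A chain of $k$ small cubes, each passing its value to the next with attenuation $k^{-1/d}$, suggests the exponent. Such a chain is easy to solve, however, because one backup reads all its links at once. Our hard instances hide the links behind the maximum over actions. A link stays undetermined until the Q-function is known to the precision at which that link matters.

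Sample sizes for discounted Lipschitz MDPs are studied in [2], [3], and schedules for the standard tabular target update in [4]. Chow and Tsitsiklis [5] count point evaluations of a Lipschitz density, which is a different oracle. The closest lower bounds are those of Goyal and Grand-Clément [6] and Lee and Ryu [7]. They concern finite MDPs and methods whose iterates stay in the span of past residuals. We impose no such condition. Adversarial oracles for linear equations appear in [8], and our randomized bound uses the familiar conditioning argument for Gaussian matrices; cf. [9].

Superlinear convergence of Krylov methods for compact linear equations is classical [10]. For finite MDPs, quasi-policy iteration [11] is locally superlinear and is safeguarded by value iteration. Our algorithm also borrows model-based residual correction [12], entropic model correction from backups [13], online learning of a quasi-Newton model [14], exponentiated gradient updates [15], and action elimination [16]. To our knowledge, neither a superlinear rate uniform over the present class of control problems nor a matching lower bound was known.

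Section II defines the model and the algorithm. Section III proves the bounds. Section IV gives an example, and Section V concludes.

## II. Frozen-Target Methods for Continuous-State Average-Reward MDPs

### A. Preliminaries

Let $S=[0,1]^d$ and $A=\{1,\dots,|A|\}$ with $|A|\ge2$. The expected reward is $R$, and the kernel $q(\cdot|s,a)$ has density $p(\cdot|s,a)$. All value functions and targets are bounded and Borel. Write $\nu(f)=\int f\,d\nu$, $Pf(s,a)=\int f(y)\,q(dy|s,a)$, and $\|f\|_{\rm sp}=\sup f-\inf f$. The norm $\|\nu\|_{\sf TV}$ is the total mass of $|\nu|$. The symbol $\equiv$ means equality up to an additive constant.

Let $TQ=R+P\max_aQ(\cdot,a)$. Under the assumptions of Section III,

$$\|Pf\|_{\rm sp}\le\beta\|f\|_{\rm sp},\qquad \|TQ-TQ'\|_{\rm sp}\le\beta\|Q-Q'\|_{\rm sp};\tag{1}$$

see [17, Ch. 3]. Hence the optimal Q-function, defined by $TQ^*\equiv Q^*$, is unique up to a constant. Its span is at most $\epsilon_0:=\max\{1,2R_{max}/(1-\beta)\}$. Put $V^*=\max_aQ^*(\cdot,a)$ and $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

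A *backup with tolerance $\tau$* takes a target $V:S\to\mathbb R$ and returns a response $Y$ with $\|Y-R-PV\|_\infty\le\tau$. It is *exact* if $\tau=0$. A *frozen-target method* knows the constants in the assumptions, chooses each target from the earlier responses, and outputs a function $\hat Q$. Let $\mathcal K(\epsilon)$ be the least number of exact backups with which some deterministic method guarantees $\|\hat Q-Q^*\|_{\rm sp}\le\epsilon$ on the whole class.

### B. Algorithm Description

Let $d\ge2$ and let $\epsilon$ be small. Set

$$\Lambda=\ln(1/\epsilon),\quad L=\lceil\ln\Lambda\rceil,\quad \eta=(L^8/\Lambda)^{1/d},\quad C_1=60/(1-\beta)^2 .$$

Let $I$ be the least integer with $\epsilon_0(C_1\eta)^{IL}\le\epsilon$. Define $\zeta$ by $\epsilon_0\zeta^{IL}=\epsilon$, and put $\epsilon_i=\epsilon_0\zeta^{iL}$. We allow $\tau\le\epsilon/\Lambda^2$. For small $\epsilon$,

$$C_1\eta\le\zeta\le(C_1\eta)^{1/2},\qquad \zeta^L\le\eta,\qquad \tau\le\eta^4\epsilon .$$

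Partition $S$ into dyadic *cells* with side in $(\eta^3/2,\eta^3]$, and let $[s]$ be the center of the cell containing $s$. Let $\pi[Q,e](s)$ be the first action with $Q(s,a)\ge\max_bQ(s,b)-2e$.

The algorithm runs $I$ blocks, and block $i$ starts by selecting a policy $\pi_i$. The *label* of a state is

$$\mathrm{lab}(s)=([s],\pi_0(s),\dots,\pi_{I-1}(s)).$$

Let $\Omega$ consist of all pairs formed by a cell center and an action sequence of length $I$ with at most $3|A|$ changes. Then $\ln|\Omega|=O(L)$. Lemma 1 shows that all labels lie in $\Omega$.

*The predictor.* Put $K_j=2^{-j}\max\{1,K_p\sqrt d\}$. Let $J$ be the least integer with $K_J\le\eta/2$, and let $\eta'=\eta/(6J+6)$. For a dyadic cube $c$ of level $j\le J$, with center $s_c$ and parent $c'$, define

$$D_{c,a}g=g(s_c,a)-g(s_{c'},a).$$

The second term is omitted when $j=0$. Each pair $(c,a)$ keeps a probability vector $w_{c,a}$ on $\Omega\times\{\pm1\}$, initially uniform. For $u:\Omega\to\mathbb R$, set

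$$m_{c,a}(u)=K_j\sum_{\omega,\varsigma}w_{c,a}(\omega,\varsigma)\,\varsigma u(\omega),\qquad Mu(s,a)=\sum_{c\ni s}m_{c,a}(u).$$

Fix a cell center $s^\circ$. For $z:S\times A\to\mathbb R$, define

$$u_{i,z}(s,a_0,\dots,a_{I-1})=z(s,a_i)-z(s^\circ,1),\qquad M_iz=Mu_{i,z}.$$

The map $M_i$ is linear and annihilates constants. For each action, $M_iz$ is constant on cells.

*Training on $z$ in block $i$* does nothing if $z$ is constant. Otherwise let $u=u_{i,z}/\|z\|_{\rm sp}$, and back up $u\circ\mathrm{lab}$. This target involves only the known policy $\pi_i$. Let $g$ be the response minus the stored response to the zero target. For every $(c,a)$ with $|D_{c,a}g-m_{c,a}(u)|\ge2\eta'$, multiply $w_{c,a}(\omega,\varsigma)$ by $e^{\theta\varsigma u(\omega)}$ and renormalize. Here $\theta=\pm\eta'/K_j$ has the sign of $D_{c,a}g-m_{c,a}(u)$.

**Algorithm 1: Relative Q-iteration with a learned correction**

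Back up the zero target and set $Q^0=0$. For $i=0,\dots,I-1$:

1. Set $\pi_i=\pi[Q^i,\epsilon_i]$ and $Q_0=Q^i$.
2. If some $z$ satisfies $\|M_iz\|_{\rm sp}>\frac{1+\beta}2\|z\|_{\rm sp}$, train on it and go to Step 6.
3. For $t=0,\dots,L$, let $Y_t$ be the response to $V_t(s)=Q_t(s,\pi[Q_t,\epsilon_i\zeta^t](s))$. Solve $z_t=Y_t-Q_t+M_iz_t$ and set $Q_{t+1}=Q_t+z_t$.
4. Let $Y$ be the response to $\max_aQ_{L+1}(\cdot,a)$. If $\|Y-Q_{L+1}\|_{\rm sp}\le(1-\beta)\epsilon_{i+1}/3$, set $Q^{i+1}=Y$ and end the block.
5. Train on each $z_t$ computed in Step 3.
6. Starting from $Q=Q^i$, replace $Q$ by the response to $\max_aQ(\cdot,a)$ a total of $1+\lceil\ln(4\zeta^{-L})/\ln(1/\beta)\rceil$ times. Call the result $Q^{i+1}$.

If a target in Step 3 or 4 has span above $5\epsilon_0$, go to Step 5 without submitting it. Output $Q^I$.

Step 2 is a finite-dimensional test that needs no backup. If no such $z$ exists, a Neumann series solves the equation in Step 3. A block *fails* if it reaches Step 6.

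## III. Complexity Analysis

Constants implicit in $O(\cdot)$ depend only on $d$, $|A|$, and the positive constants below. Throughout, $\epsilon$ is sufficiently small and $k$ is sufficiently large.

**Assumptions:**

**A1.** $|R|\le R_{max}$ and $|R(s,a)-R(s',a)|\le K_R|s-s'|$.

**A2.** For all states and actions, (i) $\|q(\cdot|s,a)-q(\cdot|s',a')\|_{\sf TV}\le2\beta$, where $\beta\in(0,1)$, and (ii) $\|q(\cdot|s,a)-q(\cdot|s',a)\|_{\sf TV}\le K_p|s-s'|$.

**A3.** $p\ge\delta$, where $\delta\in(0,1)$.

A1 and A2 are the regularity conditions of [1]. A3 implies the coverage condition A6 of [1] for every policy. Our hard instances therefore meet all the conditions that [1] places on the MDP.

**Theorem 1** *Let $d\ge2$ and $|A|\ge2$. For the class defined by A1–A2, and also for the class defined by A1–A3,*

$$\mathcal K(\epsilon)=\frac{d\Lambda}{\ln\Lambda}\Big(1+O\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\Big),\qquad\Lambda=\ln(1/\epsilon).$$

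*Algorithm 1 attains the upper bound with tolerance $\epsilon/\Lambda^2$ and targets of span at most $5\epsilon_0$. The lower bound also holds for $d=1$.*

Lemmas 1–4 give the upper bound, and Lemmas 5–9 give the lower bound.

Let $\mathrm{osc}(x)$ be the supremum of $|x(s,a)-x(s',a)|$ over all $a$ and all $s,s'$ in a common cell. Call $Q$ *$e$-accurate* if $\|Q-Q^*\|_{\rm sp}\le e$ and $\mathrm{osc}(Q-Q^*)\le\eta e$. Define

$$G_i=\{s:\ \epsilon_{i+2}<\Delta(s,a)\le3\epsilon_i\text{ for some }a\}.$$

The first lemma shows that the output is correct whatever the predictor does.

**Lemma 1** *Under A1–A2, every $Q^i$ is $\epsilon_i$-accurate. Each state lies in at most $3|A|$ sets $G_i$, and its label belongs to $\Omega$.*

*Proof:* Let $e\ge\epsilon$ and $\|V-V^*\|_{\rm sp}\le4e$. By (1) and A2(ii), the response $Y$ to $V$ satisfies

$$\|Y-Q^*\|_{\rm sp}\le\beta\|V-V^*\|_{\rm sp}+2\tau,\qquad \mathrm{osc}(Y-Q^*)\le2K_0\eta^3e+2\tau\le\eta^2e.\tag{2}$$

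In particular, if $\|Q-Q^*\|_{\rm sp}\le e/2$, the response to $\max_aQ(\cdot,a)$ is $e$-accurate.

The function $Q^0$ is $\epsilon_0$-accurate because $Q^*$ has Lipschitz constant $O(1)$. If the test in Step 4 passes, then

$$\|Q_{L+1}-Q^*\|_{\rm sp}\le\frac{\|Y-Q_{L+1}\|_{\rm sp}+2\tau}{1-\beta}\le\epsilon_{i+1}/2.$$

In Step 6, the error before the last backup is at most $\epsilon_{i+1}/4+2\tau/(1-\beta)\le\epsilon_{i+1}/2$. The first claim follows by induction.

If $\|Q-Q^*\|_{\rm sp}\le e$, the actions eligible for $\pi[Q,e]$ include all those with $\Delta\le e$, and they all have $\Delta\le3e$. Thus, for $\epsilon_{i+1}\le e\le\epsilon_i$ and $s\notin G_i$,

$$\pi[Q,e](s)\text{ is the first action with }\Delta(s,a)\le\epsilon_{i+2}.\tag{3}$$

Hence $\pi_i=\pi_{i+1}$ off $G_i$. Since $3\epsilon_{i+3}\le\epsilon_{i+2}$, a number lies in at most three intervals $(\epsilon_{i+2},3\epsilon_i]$. This proves the remaining claims. ∎

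Next we show that few of the sets $G_i$ can be entered with appreciable probability.

**Lemma 2** *Under A1–A2, only $O(\eta^{-d})$ indices $i$ satisfy $\|P\mathbb 1_{G_i}\|_\infty>\eta$.*

*Proof:* Fix $a$ and put $f_i(s)=q(G_i|s,a)$. By Lemma 1 and A2(ii),

$$\sum_if_i(s)\le3|A|,\qquad\sum_i|f_i(s)-f_i(s')|\le3|A|K_p|s-s'|.$$

Divide $S$ into $N^d$ equal cubes, where $N=\lceil K_0/\eta\rceil$. If $\sup f_i>\eta$, then $f_i>\eta/2$ at some cube center. Order the centers along a path with steps of length $1/N$. The maximum of $f_i$ on the path is at most its initial value plus its variation. These maxima therefore sum to at most $3|A|(1+K_pN^{d-1})$. Divide by $\eta/2$ and sum over $a$. ∎

The predictor also errs rarely. Write $\bar P_iz=P[z([\cdot],\pi_i(\cdot))]$.

**Lemma 3** *Under A1–A2 with $d\ge2$, the weights are updated $O(\eta^{-d}L^4)$ times. If training on $z$ in block $i$ causes no update, then*

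$$\|M_iz-\bar P_iz\|_{\rm sp}\le2\eta\|z\|_{\rm sp}.\tag{4}$$

*Proof:* Fix a complete run, and hence the map $\mathrm{lab}$. For a cube $c$ of level $j$, the functional $f\mapsto D_{c,a}Pf$ is a signed measure of norm at most $K_j$. So there is a probability vector $w^*$ such that, for every $u$,

$$D_{c,a}P(u\circ\mathrm{lab})=K_j\mathsf E_{w^*}F,\qquad F(\omega,\varsigma)=\varsigma u(\omega).$$

In training, $|F|\le1$, and $D_{c,a}g$ differs from this quantity by at most $4\tau\le\eta'$.

When $w=w_{c,a}$ is updated, we therefore have $\theta(\mathsf E_{w^*}F-\mathsf E_wF)\ge\theta^2$. By Hoeffding's lemma, the relative entropy of $w^*$ with respect to $w$ decreases by

$$\theta\mathsf E_{w^*}F-\ln\mathsf E_we^{\theta F}\ge\theta^2/2.$$

It starts at no more than $\ln(2|\Omega|)$. Since $d\ge2$ and $J=O(L)$, the total number of updates is at most

$$|A|\sum_{j=0}^J2^{jd}\,\frac{2K_j^2\ln(2|\Omega|)}{\eta'^2}=O(\eta^{-d}L^4).$$

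If there is no update, every $m_{c,a}(u)$ is within $3\eta'$ of $D_{c,a}P(u\circ\mathrm{lab})$. Summing over the cubes that contain a state gives

$$\|Mu-P(u\circ\mathrm{lab})\|_\infty\le3(J+1)\eta'+K_J\le\eta,$$

which implies (4). ∎

Every failure can be charged to one of these two rare events.

**Lemma 4** *Under A1–A2, if block $i$ fails, then either a weight is updated in that block or $\|P\mathbb 1_{G_i}\|_\infty>\eta$.*

*Proof:* Suppose that the block fails and neither event occurs. Since $\|\bar P_iz\|_{\rm sp}\le\beta\|z\|_{\rm sp}$, a function found in Step 2 would violate (4). So Step 5 was reached, and (4) holds for every computed $z_t$.

We show by induction that $Q_t$ is $\epsilon_i\zeta^t$-accurate. Assume this for some $t\le L$. Put $e=\epsilon_i\zeta^t$, $\pi=\pi[Q_t,e]$, and $x_t=Q^*-Q_t$. Write $P_\pi x=P[x(\cdot,\pi(\cdot))]$.

The function $V^*-V_t=(x_t+\Delta)(\cdot,\pi(\cdot))$ has span at most $4e$. Thus $V_t$ is submitted, and (2) gives

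$$\|z_t\|_{\rm sp}\le\frac{2\|Y_t-Q_t\|_{\rm sp}}{1-\beta}\le\frac{12e}{1-\beta},\qquad\mathrm{osc}(z_t)\le2\eta e.$$

Let $n_t=Y_t-R-PV_t$. From $Q_{t+1}=Y_t+M_iz_t$ and $x_t=x_{t+1}+z_t$, we obtain

$$x_{t+1}-P_\pi x_{t+1}\equiv(P_\pi-P_{\pi_i})z_t+(P_{\pi_i}-\bar P_i)z_t+(\bar P_i-M_i)z_t+P_\pi\Delta-n_t.$$

By (3), off $G_i$ we have $\pi=\pi_i$ and $\Delta(\cdot,\pi(\cdot))\le\epsilon_{i+2}\le\eta e$. On $G_i$ the latter function is at most $3e$. The five terms on the right therefore have spans at most

$$2\eta\|z_t\|_{\rm sp},\quad4\eta e,\quad2\eta\|z_t\|_{\rm sp},\quad4\eta e,\quad\eta e.$$

By (1), $\|x_{t+1}\|_{\rm sp}\le57\eta e/(1-\beta)^2\le\zeta e$. Also $\mathrm{osc}(x_{t+1})=\mathrm{osc}(Y_t-Q^*)\le\eta\zeta e$. This completes the induction.

Step 4 is thus executed, with $\|Y-Q_{L+1}\|_{\rm sp}\le2\zeta\epsilon_{i+1}+2\tau$. Its test passes, a contradiction. ∎

We turn to the lower bound. The notation specific to Algorithm 1 is not used in Lemmas 5–9.

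A *network* has nodes $1,\dots,n$, a finite set of thresholds $\Theta\subset[-1,1]$, and a probability measure $\mu$ on the *sites* $\{1,\dots,n\}\times\Theta$. These data are public. Each node has a hidden offset $w_i\in[-3,3]$ and a hidden signed measure $\nu_i$ on the sites, with $\|\nu_i\|_{\sf TV}\le2$ and $\nu_i\ge-\mu$. For $\kappa\le1/4$, its *solution* is the unique $x\in\mathbb R^n$ with

$$x_i=w_i+\kappa\nu_i(v_x),\qquad v_x(j,\theta)=\max\{x_j,\theta\}.\tag{5}$$

A *query* is a function $f$ on the sites. Its answer is $(w_i,\nu_i(f))_{i\le n}$.

**Lemma 5** *Let $\kappa=c_0n^{-1/d}$, where $c_0>0$ is a sufficiently small constant. Every network defines an MDP satisfying A1–A3 for which an exact backup can be computed from one query. For each site $(i,\theta)$ there is a publicly known state $s$ with*

$$Q^*(s,1)-Q^*(s,2)=\kappa(x_i-\theta).\tag{6}$$

*Proof:* Take $n+1$ disjoint cubes with side of order $n^{-1/d}$. Let $\mu_*$ be uniform on the last one. For $i\le n$, let $b_i:S\to[0,1]$ vanish outside cube $i$ and equal one on the concentric cube of half the side.

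Let $\theta_i:S\to[-1,1]$ take each value in $\Theta$ on a subset of this inner cube with positive volume. A piecewise linear staircase whose flat parts occupy half the width will do. Both $b_i$ and $\theta_i$ can be chosen with Lipschitz constant $O(n^{1/d})$, independently of $\Theta$. Identify the site $(i,\theta)$ with the uniform distribution on the corresponding subset.

Put $q_0=\delta\,\mathrm{Leb}+\frac{1-\delta}2(\mu+\mu_*)$. For $s$ in cube $i\le n$ and $a\ne1$, set

$$\begin{aligned}R(s,1)&=\kappa b_i(s)w_i,& q(\cdot|s,1)&=q_0+\kappa b_i(s)\big(\nu_i-\nu_i(1)\mu_*\big),\\ R(s,a)&=\kappa b_i(s)\theta_i(s),& q(\cdot|s,a)&=q_0.\end{aligned}$$

Elsewhere set $R=0$ and $q=q_0$. Rewards are at most $3\kappa$ in absolute value, any two transition laws differ by at most $8\kappa$ in norm, and the Lipschitz constants are $O(c_0)$. The density is at least $\delta$ if $\kappa\le(1-\delta)/4$. Thus A1–A3 hold for small $c_0$.

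Let $V=\kappa b_i\max\{x_i,\theta_i\}$ on cube $i\le n$, and $V=0$ elsewhere. By (5), on cube $i$ the function $R+PV-q_0(V)$ equals $\kappa b_ix_i$ for action 1 and $\kappa b_i\theta_i$ for the other actions. Its maximum over actions is $V$. Hence $Q^*\equiv R+PV$, which gives (6).

Finally, the backup of any target $V'$ is determined by the query whose value at a site is the mean of $V'$ there minus $\mu_*(V')$. ∎

The next lemma lets an adversary give an exact real answer while keeping many candidates and preserving positivity.

**Lemma 6** *Let $(\lambda_u)_{u\in U}$ be a finite family of measures on the sites, let $f$ be a function, and let $N$ be even. There are $U'\subseteq U$ with $|U'|\ge|U|/N$, an element $u'\in U$, and numbers $t_u\in[0,2/N]$ such that $((1-t_u)\lambda_u+t_u\lambda_{u'})(f)$ is the same for all $u\in U'$.*

*Proof:* We may assume that the values $\lambda_u(f)$ are not all equal. Split their range into $N$ equal intervals, and let $U'$ correspond to a most populated one. Replacing $f$ by $-f$ if necessary, assume that this interval lies in the lower half. Let $b$ be its right endpoint and let $u'$ maximize $\lambda_u(f)$. Take $t_u=(b-\lambda_u(f))/(\lambda_{u'}(f)-\lambda_u(f))$. ∎

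We now construct an adversary for $k$ rounds of queries. Put $L=\lceil\ln k\rceil$, and then increase $k$ by at most $L$ so that $k=k_0(L+1)$. Set

$$D=L^2,\qquad m=6L^2(D+1),\qquad\iota=\frac1{2L^2m(D+1)},\qquad H=k^2.$$

*Nodes.* There are $k_0+1$ *groups*. Each has one *relay* and ordinary nodes $(r,j)$, with *class* $r\in\{1,\dots,D\}$ and *replica* $j\in\{1,\dots,m\}$. The classes form $L$ *layers* of $L$ classes each, and the relay counts as layer $L+1$. Thus $n=kL^{O(1)}$ and $\kappa=k^{-1/d}L^{-O(1)}$.

*Codes.* A *code* $u=(u_1,\dots,u_H)$ is a word over the alphabet $\Sigma=\{0,\dots,D\}^m$. It assigns to node $(r,j)$ the threshold

$$\theta_u(r,j)=\sum_{h=1}^H2\cdot3^{-h}\,\mathbb 1\{u_h(j)=r\},\tag{7}$$

which lies in the middle-thirds Cantor set. Let $\lambda_u^0$ put mass $1/(Lm)$ on each site $((r,j),\theta_u(r,j))$ of the group. Its restriction to each of the first $L$ layers is a probability measure.

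*Relay thresholds.* For $0\le h\le H$, put

$$\rho_h=3^{-h}/6,\qquad\sigma_h=\rho_h(\kappa\iota)^L/(k+2).$$

The $h$th *grid* consists of the multiples of $\sigma_h$ in $[-\rho_h\kappa^L,\rho_h\kappa^L]$. Let $\Theta$ consist of all grid points and all thresholds (7). Let $\mu$ be uniform on the sites formed by a relay and a grid point. Its atoms have mass $\mu_0=e^{-O(L\ln L)}$. Let $g$ be the least positive integer with $3^{1-g}\le\kappa\mu_0\sigma_0/4$. Then

$$3^{-g}\ge\kappa^{L+1}e^{-O(L\ln L)},\qquad g=O(L^2).\tag{8}$$

*Operations.* For each group that it has not yet used, the adversary keeps a set $U$ of live codes, measures $(\lambda_u)_{u\in U}$, and a *depth* $h$. The live codes share their first $h$ letters. Initially $U=\Sigma^H$, $\lambda_u=\lambda_u^0$, and $h=0$. There are two operations.

- To *pin* $f$, apply Lemma 6 with $N=2k^2$ to the restriction of $f$ to each of the $L$ layers in turn. Each time, replace $U$ by $U'$ and the measures by their mixtures. The integral of $f$ over each layer is then the same for all live measures. Later operations preserve these integrals.
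- To *advance*, keep the codes with a most common next letter and increase $h$ by one.

A group is *open* if, for some replica $j^*$, the symbols $u_{h+1}(j^*)$ of its live codes take all $D+1$ values.

**Lemma 7** *Suppose that at most $2k$ functions are pinned in a group. Then, on each layer, $\|\lambda_u-\lambda_u^0\|_{\sf TV}\le4L/k$ for every live $u$. The group is advanced at most $k$ times while not open.*

*Proof:* Lemma 6 is applied at most $2kL$ times, always with $t_u\le k^{-2}$. So $\lambda_u$ is a mixture of the original measures with weight at least $1-2L/k$ on $\lambda_u^0$. This proves the first claim.

The density $|U|/|\Sigma|^{H-h}$ starts at one and never exceeds one. All the pins together divide it by at most $(2k^2)^{2kL}\le e^{6kL^2}$. Advancing never decreases it. If the group is not open, at most $D^m$ next letters occur, so advancing multiplies it by at least $(1+1/D)^m\ge e^{6L^2}$. ∎

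The hidden measures will have the form $\nu_i=\bar\nu_i+\phi_i$. In layer 1, $\bar\nu_i=0$. In layer $\ell+1$, $\bar\nu_i$ is a mixture of the group's live measures, restricted to layer $\ell$. The signed measure $\phi_i$ is supported on relays of groups used earlier and satisfies $|\phi_i|\le\mu$. Such a network is admissible, and its dependencies are acyclic.

For an ordinary node $i$, let $y_i$ be the sum of the first $h$ terms of (7), which is common to all live codes. We assign each node a *rest value* $X_i$. Relays have $X_i=0$. Ordinary nodes of unused groups have $X_i=y_i$. When an open group is selected for use, we instead set

$$X_{(r,j^*)}=y_{(r,j^*)}+3^{-h}/2,\qquad X_{(r,j)}=y_{(r,j)}-3^{-h}/2\quad(j\ne j^*).\tag{9}$$

Once $v_X$ is pinned, $\bar\nu_i(v_X)$ is determined. The rest values then solve (5) within the group provided that

$$w_i+\kappa\phi_i(v_x)=X_i-\kappa\bar\nu_i(v_X).\tag{10}$$

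The next lemma shows that one open group preserves uncertainty for $L+1$ rounds.

**Lemma 8** *Let a group be open at depth $h$, with rest values (9). Suppose that $v_X$ and all queries up to the current one are pinned in it. Suppose also that, before answering, the adversary can enforce (10) with any $\xi_r\in[-\rho_h,\rho_h]$ added to the right side for each class $r$ of layer 1.*

*Then, during this round and the next $L$, it can fix the group's measures $\bar\nu_i$ consistently with its answers so that some signed measure $\psi$ on the relay's sites satisfies*

$$|\psi|\le\mu,\qquad\psi(f)=0\text{ for all queries so far},\qquad\kappa|\psi(v_x)|\ge3^{1-h-g}.\tag{11}$$

*Proof:* Choose live codes $u^0,\dots,u^D$ with $u^r_{h+1}(j^*)=r$, and let $\bar\lambda$ be the average of their measures. Until $\bar\nu_i$ is fixed, the adversary answers as if it came from $\bar\lambda$. Number the rounds $1,\dots,L+1$.

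We claim that, after seeing the query of round $\ell$, the adversary can give layer $\ell$ any class-wise displacement $\xi=x-X$ in a cube $\mathcal C_\ell$. This cube has half-side $\rho_h(\kappa\iota)^{\ell-1}$, and its points satisfy $\|\xi\|_\infty\le\rho_h\kappa^{\ell-1}$. The claim holds for $\ell=1$ by hypothesis.

Assume it for some $\ell\le L$. With $r$ ranging over the classes of layer $\ell$, consider

$$\chi=\sum_r\alpha_r(\lambda_{u^r}-\lambda_{u^0}),$$

restricted to that layer. This measure annihilates every pinned function. There are $L$ coefficients, so we can choose $\|\alpha\|_\infty=1$ such that $\chi$ also annihilates the queries of rounds $2,\dots,\ell$.

Every value in (9) is at distance at least $\rho_h$ from the Cantor set. Since $\chi(v_X)=0$, it follows that for $\|\xi\|_\infty\le\rho_h$,

$$\chi(v_{X+\xi})=\sum_r\chi(E_r)\xi_r,\qquad E_r=\{((r,j),\theta):\theta<X_{(r,j)}\}.$$

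By (7) and (9), $\lambda^0_{u^{r'}}(E_r)=\mathbb 1\{r'\ne r\}/(Lm)$. Lemma 7 gives

$$\Big|\chi(E_r)+\frac{\alpha_r}{Lm}\Big|\le\frac{8L^2}k\le\frac1{2Lm}.$$

Hence some $\xi\in\mathcal C_\ell$ has $|\chi(v_{X+\xi})|\ge\rho_h(\kappa\iota)^{\ell-1}/(2Lm)$. The adversary fixes layer $\ell$ to produce this $\xi$, and answers.

Each class of layer $\ell+1$ may still use $\bar\lambda+t\chi$, restricted to layer $\ell$, with its own $|t|\le1/(L(D+1))$. This is a mixture of live measures and agrees with all answers given. The resulting displacement is

$$\kappa(\bar\lambda+t\chi)(v_{X+\xi}-v_X).$$

Its absolute value is at most $\kappa\|\xi\|_\infty$. As $t$ varies, it covers an interval of half-length at least $\rho_h(\kappa\iota)^\ell$. This proves the claim.

In round $L+1$, the relay can thus take any value in an interval containing $k+3$ consecutive points of the $h$th grid. On the $k+1$ inner points, choose a nonzero $\psi$ that annihilates all queries so far. Scale it so that its largest atom has absolute value $\mu_0$, and let this atom be at $\theta^*$.

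The function $F(t)=\sum_\theta\psi(\theta)\max\{t,\theta\}$ satisfies

$$|F(\theta^*+\sigma_h)-2F(\theta^*)+F(\theta^*-\sigma_h)|=\mu_0\sigma_h.$$

At one of these three points, $|F|\ge\mu_0\sigma_h/4$. Give the relay that value. The definition of $g$ yields (11). ∎

The uncertainty left at one relay is enough to steer all the remaining groups to their next rest values.

**Lemma 9** *Let $d\ge1$. Every deterministic method with $k$ exact backups has error at least $k^{-k/d}(\ln k)^{-O(k)}$ on some MDP satisfying A1–A3.*

*Proof:* The adversary plays $k_0$ stages of $L+1$ rounds, starting with all $\phi_i=0$. It pins every query in every unused group. The unused groups always have a common depth. In the first round of a stage, after pinning the query and before answering it, the adversary does the following.

1. It advances all unused groups until one is open, say at depth $h$, and selects that group.
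2. It advances the other unused groups to depth $h+g$.
3. It pins $v_X$, with the new rest values, in the selected group and in all the other unused groups.
4. It enforces (10) in all these groups, with the first-layer displacement required by Lemma 8.

It then follows Lemma 8 in the selected group. That group's measures and values never change afterwards.

Each group receives at most $k+k_0\le2k$ pins. A group that is still unused has taken part in every advance in item 1, and it was not open at any of them. By Lemma 7, item 1 accounts for at most $k$ advances in the whole game. The depth is therefore at most $k+k_0g<H$.

We must justify item 4. In the first stage it is achieved by choosing the offsets $w_i\in[-3,3]$. In a later stage, let $h_-$ be the depth at its start. The previous stage supplied a measure $\psi$ with $\kappa|\psi(v_x)|\ge3\cdot3^{-h_-}$.

Each rest value has moved by at most $3^{-h_-}$. The old $v_X$ remains pinned, and $\bar\nu_i$ is zero or a probability measure. So the right side of (10), including the displacement, changes by at most $(1+\kappa+1/6)3^{-h_-}$. Adding $c_i\psi$ to $\phi_i$, for some $|c_i|\le1$, produces exactly this change and preserves all earlier answers. Different stages use different relays, so $|\phi_i|\le\mu$ still holds.

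After the last stage one group is unused. Fix its measures $\bar\nu_i$ from any live code, and take a node $i$ in its first layer. Replacing $\phi_i$ by $\phi_i+\psi$ or by $\phi_i-\psi$, with the last $\psi$, gives two admissible networks consistent with every answer. Their values of $x_i$ differ by at least $6\cdot3^{-k-k_0g}$. By (6) and (8), the method's error on one of the two MDPs is at least

$$\kappa\,3^{-k-k_0g}\ge\kappa^{k+1}e^{-O(k\ln L)}\ge k^{-k/d}(\ln k)^{-O(k)}.$$

The initial increase of $k$ by at most $L$ is absorbed in the last factor. ∎

**Proof of Theorem 1** Return to the parameters of Section II-B. Lemma 1 gives the required accuracy. The bound on the spans of the targets is enforced in Steps 3 and 4, holds by normalization in training, and follows from (1) in Step 6.

By Lemmas 2–4, $O(\eta^{-d}L^4)$ blocks fail. A successful block uses $L+2$ backups, and a failed block uses $O(L^2)$. The total is at most

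$$1+I(L+2)+O(\eta^{-d}L^6)=IL(1+2/L)+O(\Lambda/L^2).$$

Here $IL=\Lambda/\ln(1/(C_1\eta))+O(L)$ and $d\ln(1/(C_1\eta))=\ln\Lambda-O(\ln\ln\Lambda)$. This proves the upper bound.

Conversely, Lemma 9 shows that accuracy $\epsilon$ with $k$ backups requires $d\Lambda\le k(\ln k+O(\ln\ln k))$. If $k\le\Lambda$, this gives the lower bound. If $k>\Lambda$, the bound is immediate. ∎

Randomization cannot change the order of growth.

**Proposition 1** *Let $d\ge1$. Suppose that a randomized method with $k$ exact backups has error at most $\epsilon$ with probability at least $1/2$ on every MDP satisfying A1–A3. Then $k\ge(\frac{2d}{d+2}-o(1))\Lambda/\ln\Lambda$.*

*Proof:* Use Lemma 5 with $n=2k+2$, $\Theta=\{-1\}$, uniform $\mu$, and $w=e_1$. Let $G$ be an $n\times n$ standard Gaussian matrix. Put

$$\alpha=\frac{\kappa}{3n\sqrt{\ln n}},\qquad\kappa\nu_i(j,-1)=\alpha G_{ij},\qquad B=\mathrm{Id}-\alpha G.$$

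With probability $1-o(1)$, all $|G_{ij}|\le3\sqrt{\ln n}$. On this event the network is admissible and $\|B\|_2\le2$. Its solution is $x=B^{-1}e_1$, since that vector has all entries above $-1$. Extend the method arbitrarily to inadmissible answers.

Condition on the method's randomness. Read an estimate $\hat x$ from its output by (6), and treat $\hat x$ as query $k+1$. Orthonormalize the queries into $f_1,\dots,f_{k+1}$, adding a new direction when a query is redundant. Given the past, $Gf_j$ is standard Gaussian.

Let $r_j$ be the distance from $e_1$ to the span of $Bf_1,\dots,Bf_j$. Project $e_1$ and $Bf_j$ onto the orthogonal complement of $Bf_1,\dots,Bf_{j-1}$, obtaining $a$ and $b$. If $b'$ is the component of $b$ orthogonal to $a$, then $r_j=r_{j-1}|b'|/|b|$.

Given the past, $b'$ is a shifted Gaussian vector with covariance $\alpha^2\mathrm{Id}$ in dimension at least $n/2$. A shift cannot increase the probability of a centered ball. The chi-square tail bound therefore gives $|b'|\ge\alpha\sqrt n/2$, except with probability exponentially small in $n$. Since $|b|\le\|B\|_2$, with probability $1-o(1)$ we have

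$$2|\hat x-x|\ge|B\hat x-e_1|\ge r_{k+1}\ge(\alpha\sqrt n/4)^{k+1}.$$

By (6) and averaging, some admissible instance has error at least $k^{-(1/d+1/2)k}(\ln k)^{-O(k)}$ with probability above $1/2$. Solving for $k$ proves the claim. ∎

The tolerance in Theorem 1 allows Algorithm 1 to run on one trajectory. The exponent $d+2$ below is the usual one for Lipschitz regression; cf. [2], [3].

**Corollary 1** *Assume A1–A3 and $d\ge2$. Suppose that observed rewards are bounded by $R_{max}$ and that every action always has conditional probability at least a fixed $\vartheta>0$. Then $\epsilon^{-(d+2)}\Lambda^{O(1)}$ consecutive transitions and $(d+o(1))\Lambda/\ln\Lambda$ target updates suffice for span error $\epsilon$ with probability at least $1-\epsilon$.*

*Proof:* Put $\tau=\epsilon/\Lambda^2$. Every target $V$ has span $O(1)$, so $R+PV$ has Lipschitz constant $O(1)$. Partition $S$ into cubes with side of order $\tau$ on which it varies by at most $\tau/2$.

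In each epoch, average the observed reward plus $V(s_{t+1})$ over the first $\lceil C\tau^{-2}\Lambda\rceil$ visits to each cube-action pair. For large $C$, the Azuma–Hoeffding inequality and a union bound show that these averages form a backup with tolerance $\tau$, except with probability $\epsilon^2$.

By A3, each step visits a given pair with conditional probability at least a constant times $\delta\vartheta\tau^d$. By a Chernoff bound, an epoch of $O(\vartheta^{-1}\tau^{-d-2}\Lambda)$ steps supplies all the visits, except with probability $\epsilon^2$. A union bound over the $O(\Lambda)$ epochs completes the proof. ∎

## IV. An Illustrative Example

With exact averaging and interpolation, the update of [1] is $Q_k\equiv TQ_{k-1}$ with $Q_0=0$. The following MDP shows that this choice of targets is not optimal.

Let $f(s)$ be $4s_1-2$ clipped to $[-1,1]$, and let $u_\pm$ be uniform on $\{f=\pm1\}$. Put $b=\min\{\beta,K_p/4,1-\delta\}$ and $c=\min\{R_{max},K_R/4\}$. For every action, set $R=cf$ and

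$$q(\cdot|s,a)=(1-b)\,\mathrm{Leb}+b\,\frac{1+f(s)}2\,u_++b\,\frac{1-f(s)}2\,u_-.$$

A1–A3 hold, and $Pf=bf$. Hence $Q^*\equiv cf/(1-b)$ and

$$\|Q_k-Q^*\|_{\rm sp}=\frac{2c\,b^k}{1-b}.$$

The update therefore needs $(1+o(1))\Lambda/\ln(1/b)$ interpolation times. For $d\ge2$, Algorithm 1 saves a factor of order $\ln\ln(1/\epsilon)$. By Theorem 1 and Proposition 1, no frozen-target method achieves a larger order of saving in the worst case.

## V. Conclusion

For MDPs satisfying A1–A2 on $[0,1]^d$, with $d\ge2$ and at least two actions, the best deterministic error after $k$ backups is $k^{-(1+o(1))k/d}$. Lipschitz continuity of the kernel makes superlinear convergence possible uniformly over the class, without an action-gap condition, and the dimension alone determines the exponent. The result is asymptotic, and we make no claim about performance at moderate accuracy.

Two leading constants remain undetermined. For $d=1$, the deterministic constant lies between 1 and 2, where the upper bound follows by adding a dummy state coordinate. For randomized methods and $d\ge2$, the constant lies between $2d/(d+2)$ and $d$.

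## References

[1] X. Yang, J. Hu, and J.-Q. Hu, "Relative Q-learning for average-reward Markov decision processes with continuous states," *IEEE Transactions on Automatic Control*, 2024.

[2] D. Shah and Q. Xie, "Q-learning with nearest neighbors," in *Advances in Neural Information Processing Systems*, 2018.

[3] P. Zhao and L. Lai, "Minimax optimal Q learning with nearest neighbors," arXiv:2308.01490, 2023.

[4] S. Weissmann, T. Aach, B. Wille, S. Kassing, and L. Döring, "The role of target update frequencies in Q-learning," arXiv:2602.03911, 2026.

[5] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *Journal of Complexity*, vol. 5, 1989.

[6] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, vol. 71, 2023.

[7] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," arXiv:2504.09913, 2025.

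[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, 1992.

[9] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Conference on Learning Theory*, 2020.

[10] I. Moret, "A note on the superlinear convergence of GMRES," *SIAM Journal on Numerical Analysis*, vol. 34, 1997.

[11] M. A. Sharifi Kolarijani and P. Mohajerin Esfahani, "From optimization to control: Quasi policy iteration," arXiv:2311.11166, 2023.

[12] A. Rakhsha, A. Wang, M. Ghavamzadeh, and A.-m. Farahmand, "Operator splitting value iteration," in *Advances in Neural Information Processing Systems*, 2022.

[13] A. Rakhsha, M. Kemertas, M. Ghavamzadeh, and A.-m. Farahmand, "Maximum entropy model correction in reinforcement learning," in *International Conference on Learning Representations*, 2024.

[14] R. Jiang, Q. Jin, and A. Mokhtari, "Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence," in *Conference on Learning Theory*, 2023.

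[15] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, 1997.

[16] J. MacQueen, "A test for suboptimal actions in Markovian decision problems," *Operations Research*, vol. 15, 1967.

[17] O. Hernández-Lerma, *Adaptive Markov Control Processes*. New York: Springer, 1989.
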